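# Inference for the mode without log-concavity: where the likelihood ratio test remains valid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doss and Wellner showed that the likelihood ratio statistic for the mode of a log-concave density has a universal limit law when the density is strictly curved at its mode. We study how far log-concavity can be weakened with the statistic left unchanged. For densities with a finite mean and strict curvature at the mode, the same limit holds whenever the density agrees near the mode with its log-concave projection. Among such densities that are unimodal the condition is sharp: if it fails, an arbitrarily small smooth perturbation of the density gives limiting coverage zero.

The resulting confidence intervals are asymptotically exact for Student laws with $\nu>2$ degrees of freedom, and for symmetric stable laws of index $\nu>\nu_*\approx1.487$, where $\nu_*\sin(\pi/\nu_*)=4/\pi$. For $\nu$ strictly between $1/2$ and these thresholds the coverage tends to zero. For $\nu<1/2$ it tends to one. We do not determine the coverage at the boundary values. We also show that non-Gaussian symmetric stable densities of index near $2$ are not $s$-concave for any $s\ge-1$.

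*Keywords:* mode, likelihood ratio, log-concave projection, misspecification, stable law.

## 1. Introduction and overview: the mode test without log-concavity

Let $X_1,\dots,X_n$ be i.i.d. with density $f=e^\varphi$ on $\mathbb R$, and let $\mathbb P_n$ be their empirical measure. Write $\hat f_n=e^{\hat\varphi_n}$ for the log-concave maximum likelihood estimator (MLE), and $\hat f_n^0=e^{\hat\varphi_n^0}$ for the MLE among log-concave densities having a mode at $m$. Doss and Wellner (2019a) studied
$$2\log\lambda_n(m)=2n\,\mathbb P_n(\hat\varphi_n-\hat\varphi_n^0)$$
under the following local condition.

**Assumption 1** (Curvature at $m$). The density $f$ is positive and twice continuously differentiable near $m$, and $f'(m)=0>f''(m)$.

Their Theorem 1.1 says that if $f$ is log-concave and satisfies Assumption 1, then
$$2\log\lambda_n(m)\to_d\mathbb D,\tag{1.1}$$
where the law of $\mathbb D$ does not depend on $f$. This gives confidence intervals $\{m:2\log\lambda_n(m)\le d_\alpha\}$ that need no bandwidth. Here $d_\alpha\in(0,\infty)$ is the upper $\alpha$ quantile of $\mathbb D$. As in that paper, statements about coverage treat $d_\alpha$ as a continuity point.

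Log-concavity forces tails that decay at least exponentially, which is doubtful for data such as the stock returns analysed there. Section 6.2.2 of Doss and Wellner (2019a) asks whether the assumption can be relaxed. It suggests new estimators for $s$-concave classes and names the stable laws as a possible target.

We keep the original statistic and ask for which $f$ the limit (1.1) survives. If $E|X|<\infty$, there is a unique log-concave density $f^*$ maximizing $\int f\log f^*$. It is called the *log-concave projection* of $f$ (Cule and Samworth, 2010; Dümbgen, Samworth and Schuhmacher, 2011). The relevant condition is
$$f^*=f\quad\text{in a neighborhood of }m.\tag{1.2}$$

**Theorem 1.1.** *Suppose that $E|X|<\infty$ and that Assumption 1 and (1.2) hold. Then $2\log\lambda_n(m)\to_d\mathbb D$.*

No second moment is required, and no smoothness away from $m$. The next theorem shows that, for unimodal densities, (1.2) is necessary and sufficient for validity that withstands small perturbations.

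**Theorem 1.2.** *Let $f$ be unimodal with mode $m$, let $E|X|<\infty$, and let Assumption 1 hold. Let $U$ be a sufficiently small neighborhood of $m$. For $k\in C_c^\infty(U)$ with $\int k=0$ and small $t>0$, let $m_t$ be the mode of the unimodal density $f_t=f+tk$.*

*A. If (1.2) holds, then for every such $k$ and all small $t$, $2\log\lambda_n(m_t)\to_d\mathbb D$ under $f_t$.*

*B. If (1.2) fails, then for some such $k$ and all small $t$, $\liminf_n n^{-1}\log\lambda_n(m_t)>0$ almost surely under $f_t$.*

For many standard densities, (1.2) can be decided from two numbers.

**Assumption 2** (Shape of the score). The density $f$ is positive, continuously differentiable and unimodal with mode $m$. Each function $x\mapsto|\varphi'(m\pm x)|$, $x\ge0$, is first nondecreasing and then nonincreasing. The second phase may be absent.

Put $p=P(X>m)$, $q=1-p$, and
$$r_+=\frac{f(m)E(X-m)_+}{p^2},\qquad r_-=\frac{f(m)E(m-X)_+}{q^2},\qquad Y=\frac{(X-m)_+}{E(X-m)_+}-\frac{(m-X)_+}{E(m-X)_+}.$$

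**Theorem 1.3.** *Suppose that $E|X|<\infty$ and that Assumptions 1 and 2 hold.*

*A. If $\max(r_+,r_-)<1$, then $2\log\lambda_n(m)\to_d\mathbb D$.*

*B. If $\max(r_+,r_-)>1$ and $r_+\ne r_-$, then $\liminf_n n^{-1}\log\lambda_n(m)>0$ almost surely.*

*C. Let $r_+=r_-=r>1$. If $EX^2=\infty$, then $2\log\lambda_n(m)\to_p\infty$. If $EX^2<\infty$, then, with $Z$ standard normal,*
$$2\log\lambda_n(m)\to_d\frac{(r-1)\,pq\,EY^2}{2r-1}\left\{\frac{pZ_+^2}{2r-2+q}+\frac{qZ_-^2}{2r-2+p}\right\}.\tag{1.3}$$

For a symmetric density, $r_\pm=2f(m)E|X-m|$, and the limit in (1.3) is a multiple of $\chi_1^2$ that depends on $f$.

Without a first moment there is no projection, and a second transition occurs.

**Theorem 1.4.** *Let $f$ be positive, continuous and symmetric about $m$, with $f(x)\sim c|x|^{-1-\nu}$ as $|x|\to\infty$, where $c>0$ and $0<\nu\le1$. Then*
$$2\log\lambda_n(m)\asymp_p\begin{cases}n/(\log n)^3,&\nu=1,\\ n^{2-1/\nu},&1/2\le\nu<1.\end{cases}$$
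*If $\nu<1/2$, then $2\log\lambda_n(m')\to_p0$ for every fixed $m'\in\mathbb R$.*

**Corollary 1.5.** *Let $f$ be the Student density with $\nu>0$ degrees of freedom and put $\nu_c=2$. Alternatively, let $f$ be the symmetric stable density of index $\nu\in(0,2]$ and put $\nu_c=\nu_*$, the root in $(1,2)$ of $\nu\sin(\pi/\nu)=4/\pi$. In both families the statistic at the true mode behaves as follows.*

| Range of $\nu$ | $2\log\lambda_n(0)$ | Limiting coverage |
|---|---|---|
| $\nu>\nu_c$ | $\to_d\mathbb D$ | $1-\alpha$ |
| $1<\nu<\nu_c$ | $\asymp_p n^{2/\nu-1}$ | $0$ |
| $\nu=1$ | $\asymp_p n/(\log n)^3$ | $0$ |
| $1/2<\nu<1$ | $\asymp_p n^{2-1/\nu}$ | $0$ |
| $0<\nu<1/2$ | $\to_p0$ | $1$ |

The coverage in the last row is of no practical use, since every fixed point is covered with probability tending to one.

For $s<0$, a density is $s$-concave if $f^s$ is convex. No such condition can replace log-concavity in (1.1).

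**Example 1.6.** Fix $\gamma>2$. Define $f$ by $-\varphi'(x)=Lx$ for $x\le0$ and $-\varphi'(x)=\min\{Lx,\gamma/(1+x)\}$ for $x\ge0$. This density is $(-1/\gamma)$-concave and has Gaussian shape near its mode. For all large $L$ its limiting coverage is zero.

Nor do the $s$-concave classes contain all the stable laws for which the test works.

**Proposition 1.7.** *For each $s<0$ there is $\nu_s<2$ such that the symmetric stable density of index $\nu\in(\nu_s,2)$ is not $s$-concave.*

The classes increase as $s$ decreases. Taking $s=-1$ therefore gives a negative answer to the question in Section 6.2.2 of Doss and Wellner (2019a), whether stable densities are $s$-concave for some $s\in(-1,0]$. Bobkov and Madiman (2011) showed that concavity of a fixed order fails as $\nu\to0$. The finite-dimensional part of their Conjecture IX.6 asserts that it holds exactly above a threshold in $\nu$. Since the Cauchy density is $(-1/2)$-concave, Proposition 1.7 refutes this in dimension one.

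Earlier work on the misspecified log-concave MLE gives consistency (Cule and Samworth, 2010; Dümbgen et al., 2011) and global rates (Barber and Samworth, 2021). Dümbgen et al. (2011, Example 2.9 and Remark 2.11) found that the $t_2$ law projects to a Laplace law, and described how log-convex tails become log-linear. Limit laws under misspecification are known for the Grenander estimator (Jankowski, 2014) and the discrete log-concave MLE (Balabdaoui et al., 2013). Deng, Han and Sen (2023) give another pivot for the mode, again under log-concavity. Paul and Kuchibhotla (2025) construct different confidence sets, valid in finite samples for unimodal laws. We know of no earlier limit theory for $\lambda_n$ outside the log-concave model.

The proofs rest on two facts. Under (1.2), data outside a fixed neighborhood of $m$ affect $\log\lambda_n$ by less than any negative power of $n$. This transfers (1.1) from a coupled log-concave sample. In the settings of Theorems 1.3C and 1.4, both MLEs reduce to an explicit four-parameter family.

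Section 2 collects the characterizations we use, and Section 3 studies the projection. Section 4 proves the theorems, with the proofs of the two facts deferred to Appendix A. Section 5 treats the examples, and Section 6 lists the cases left open.

### 1.1. Notation and terminology

From now on $m=0$ and $\lambda_n=\lambda_n(0)$. Let $P$ and $F$ be the law and distribution function of $X$, and put
$$S=1-F,\qquad A(x)=E(X-x)_+,\qquad B(x)=E(x-X)_+.$$
The empirical versions are $\mathbb F_n,S_n,A_n,B_n$, and the order statistics are $X_{(1)}<\dots<X_{(n)}$.

For concave $u$, let $\mu_u=-du'$ on the interior of its domain. A *knot* of $u$ is a point in the support of $\mu_u$. If $e^u$ is a density, $F_u$ is its distribution function. We write $\xi_n\asymp_p\eta_n$ if both ratios are $O_p(1)$. Positive constants $c,C$ may change from line to line.

## 2. Characterizations and consistency

Let $E|X|<\infty$. By Theorems 2.2 and 2.7 of Dümbgen et al. (2011), a log-concave density $e^\psi$ equals $f^*$ if and only if it has the same mean as $f$ and the *slack*
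$$G(x)=\int(t-x)_+\{f(t)-e^{\psi(t)}\}\,dt\tag{2.1}$$
is nonnegative and vanishes at the knots of $\psi$ and at the finite endpoints of its domain. Also, $f^*$ is positive in the interior of the convex support of $P$. Note that $G$ is $C^1$, with $G''=f-f^*$ almost everywhere. We write $\psi=\log f^*$ throughout.

Suppose $X_{(1)}<0<X_{(n)}$, and let $u$ be $\hat\varphi_n$ or $\hat\varphi_n^0$. Define
$$G_u(x)=\begin{cases}\int(t-x)_+\,d(\mathbb F_n-F_u)(t),&x>0,\\ \int(x-t)_+\,d(\mathbb F_n-F_u)(t),&x<0.\end{cases}$$
On both half-lines $G_u'=\mathbb F_n-F_u$. The following hold almost surely (Dümbgen and Rufibach, 2009; Doss and Wellner, 2019b, Theorems 2.1 and 2.4 and Corollary 2.7).

- **(F1)** The function $u$ is piecewise linear with domain $[X_{(1)},X_{(n)}]$, and its nonzero knots are observations.
- **(F2)** We have $G_u\ge0$. At nonzero knots, $G_u=0$ and $0\le\mathbb F_n-F_u\le1/n$.
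- **(F3)** If $u=\hat\varphi_n$, then $0$ is not a knot and $G_u$ is continuous there. If $u=\hat\varphi_n^0$, then $G_u(0\pm)u'(0\pm)=0$.

The unconstrained MLE matches the sample mean. Hence, for continuous piecewise $C^2$ functions $g$,
$$\int g\,d(\mathbb F_n-F_u)=\int G_u\,dg'\qquad\text{when }u=\hat\varphi_n.\tag{2.2}$$

**Lemma 2.1.** *Let $E|X|<\infty$ and let Assumption 1 hold.*

*A. If $0$ is not a mode of $f^*$, then $\liminf n^{-1}\log\lambda_n>0$ almost surely.*

*B. If $0$ is a mode of $f^*$, then almost surely $\hat\varphi_n$ and $\hat\varphi_n^0$ converge to $\psi$, locally uniformly in the interior of its domain.*

*Proof.* By (2.2), (F2) and Pinsker's inequality,
$$n^{-1}\log\lambda_n=\int\hat f_n\log(\hat f_n/\hat f_n^0)+\int G_{\hat\varphi_n}\,d\mu_{\hat\varphi_n^0}\ge\tfrac12\|\hat f_n-\hat f_n^0\|_1^2.$$
Theorem 2.15 of Dümbgen et al. (2011) gives $\|\hat f_n-f^*\|_1\to0$ and $\mathbb P_n\hat\varphi_n\to P\psi$ almost surely. The densities that are unimodal about $0$ form a closed subset of $L^1$, and Part A follows.

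In Part B we have $\mathbb P_n\hat\varphi_n^0\ge\mathbb P_n\psi\to P\psi$. So $n^{-1}\log\lambda_n\to0$, and $\|\hat f_n^0-f^*\|_1\to0$. For log-concave densities, $L^1$ convergence implies the stated locally uniform convergence (Cule and Samworth, 2010, Proposition 2). ∎

## 3. The log-concave projection near the mode

In this section $E|X|<\infty$ and Assumption 1 holds. By the characterization (2.1), $\psi$ is affine on each component of $\{G>0\}$.

**Lemma 3.1.** *If $(a,b)$ is a bounded component of $\{G>0\}$, then $\{f>f^*\}\cap(a,b)$ is not an interval. If $f$ is unimodal, then $\psi$ is nonconstant on every component. In that case $G(0)=G'(0)=0$ whenever $0$ is a mode of $f^*$.*

*Proof.* Both $G$ and $G'$ vanish at $a$ and $b$, and $G>0$ in between. So $\{f>f^*\}\cap(a,b)$ has points arbitrarily close to each endpoint. If it were an interval, $G$ would be convex on $[a,b]$, which is impossible.

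A component on which $\psi$ is constant is bounded, and the upper level sets of a unimodal density are intervals. This proves the second claim. The third follows because an affine function with an interior maximum is constant. ∎

Let $g_+$ be the projection of $f1_{[0,\infty)}$, defined by normalizing, projecting and restoring the mass $p$. Define $g_-$ on $(-\infty,0]$ in the same way. The next lemma applies to $g_-$ by reflection.

**Lemma 3.2.** *Under Assumption 2, $g_+(0)=f(0)/\max(1,r_+)$. Moreover:*

*A. If $r_+<1$, then $g_+=f$ on $[0,z]$ for some $z>0$.*

*B. If $r_+>1$, then $g_+(x)=p\beta e^{-\beta x}$ with $\beta=p/A(0)$. Its slack is positive on $(0,\infty)$, and $S(x)\ge ce^{-\beta'x}$ on $[0,\infty)$ for some $0<\beta'<\beta$.*

*Proof.* We pass from the score to the hazard rate as in Glaser (1980), and then repeat the step. On $[0,\infty)$ put $\rho_0=-f'/f$, $\rho_1=f/S$ and $\rho_2=S/A$. For $j=1,2$, the value $\rho_j(x)$ is a weighted average of $\rho_{j-1}$ over $[x,\infty)$, and
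$$\rho_j'=\rho_j(\rho_j-\rho_{j-1}).$$
Since $r_+=\rho_1(0)/\rho_2(0)$, the sign of $\rho_2'(0)$ is that of $1-r_+$.

If $g$ is continuous and integrable and $\{g>0\}$ is an interval, then so is $\{x:\int_x^\infty g>0\}$. For every real $t$ we have $f-tS=\int_\cdot^\infty(\rho_0-t)f$ and $S-tA=\int_\cdot^\infty(\rho_1-t)S$. Thus $\rho_1$ and $\rho_2$ inherit quasi-concavity from $\rho_0$.

Suppose $r_+>1$. Then $\rho_2$ is nonincreasing, and is less than $\beta=\rho_2(0)$ on $(0,\infty)$. The function $p\beta e^{-\beta x}$ has the right mass and mean. Its slack $A(x)-A(0)e^{-\beta x}$ is positive for $x>0$, so it equals $g_+$. The quasi-concave function $\rho_1$ has a limit at infinity. This is also the limit of $\rho_2$, and hence is less than $\beta$. Part B follows.

Suppose $r_+\le1$. If $\rho_0$ is nondecreasing, then $g_+=f$ on $[0,\infty)$. Otherwise there is $x_0$ such that $\rho_0$ is nondecreasing on $[0,x_0]$, and nonincreasing and nonconstant afterwards. The averaging property gives $\rho_1'\le0$ on $[x_0,\infty)$, strictly at $x_0$, and then $\rho_2'(x_0)<0$.

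Therefore $\rho_2$ has a global maximizer $z\in[0,x_0)$ with $\rho_2'(z)=0$, and $z>0$ if $r_+<1$. Put $\beta=\rho_2(z)=\rho_1(z)$. Let $g=f$ on $[0,z]$ and $g(x)=f(z)e^{-\beta(x-z)}$ for $x\ge z$.

This function has the right mass and mean. Its slack is zero on $[0,z]$ and equals $A(x)-A(z)e^{-\beta(x-z)}\ge0$ afterwards. The slack and its first two derivatives vanish at $z$, so its third right derivative $f'(z)+\beta f(z)$ is nonnegative. Hence $g$ is log-concave, and $g=g_+$. ∎

## 4. Proofs of Theorems 1.1–1.4

### 4.1. Proof of Theorem 1.1

The main step is the following proposition, proved in Appendix A.1.

**Proposition 4.1** (Locality). *Let $f$ and $\tilde f$ both satisfy the hypotheses of Theorem 1.1, with $f=\tilde f$ on a neighborhood $U$ of $0$. Suppose that i.i.d. samples from them are coupled so that their empirical measures agree on $U$. Then their likelihood ratios satisfy*
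$$\log\lambda_n-\log\tilde\lambda_n=O_p(n^{-N})\qquad\text{for every }N>0.$$

Choose $U=[-\epsilon,\epsilon]$ so small that $\varphi''<0$ on $U$, $P(U)<1$, and $f(\epsilon)/|\varphi'(\epsilon)|>1$. Extend $\varphi$ linearly beyond $\pm\epsilon$ with slopes $t\varphi'(\pm\epsilon)$, where $t\ge1$. The extension is concave. The integral of its exponential exceeds $1$ at $t=1$ and decreases continuously to $P(U)$. Some $t$ therefore gives a log-concave density $\tilde f$ equal to $f$ on $U$.

Set $\tilde X_i=X_i$ when $X_i\in U$. Otherwise draw $\tilde X_i$ independently from $\tilde f$ conditioned on $U^c$. The $\tilde X_i$ are i.i.d. from $\tilde f$, so $2\log\tilde\lambda_n\to_d\mathbb D$ by (1.1). Proposition 4.1 completes the proof. ∎

### 4.2. Proof of Theorem 1.2

Take $U$ to be an interval on which $\varphi''\le-c$. For small $t$, the density $f_t$ is unimodal and satisfies Assumption 1 at $m_t\in U$.

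For Part A, take $U$ so small that also $f^*=f$ on $U$. For small $t$, the density $f^*+tk$ is log-concave with the same knots as $f^*$, and its slack relative to $f_t$ is $G$. So it is the projection of $f_t$, and Theorem 1.1 applies.

For Part B, if $0$ is not a mode of $f^*$, take $k=0$ and use Lemma 2.1A. Otherwise $G(0)=G'(0)=0$ by Lemma 3.1. That lemma also shows that the zeros of $G$ in $U$ form an interval, since $\varphi-\psi$ would be concave on any component of $\{G>0\}$ contained in $U$.

As (1.2) fails, $G$ is positive on at least one side of $0$ in $U$. By reflection, let this be the right side. There $\psi$ is affine with strictly negative slope, by Lemma 3.1. Hence $G''(0)\ge0$ and $G'''(0+)>0$, so $G(x)\ge cx^3$ for small $x>0$. On the left of $0$ there are two possibilities:

1. $\psi$ is affine and $G(x)\ge c|x|^3$ near $0$;
2. $G=0$ and $f^*=f$ near $0$.

Let $K$ be smooth, equal to $x^3$ near $0$, and supported in a neighborhood where these descriptions hold. Put $k=K''$. Define $g_t=f^*$ in case 1, and $g_t=f^*+tk1_{(-\infty,0)}$ in case 2.

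Because $K(0)=K'(0)=K''(0)=0$, the function $g_t$ is continuous at $0$ and has the same mass and mean as $f_t$. It is log-concave for small $t>0$. Its slack relative to $f_t$ is $G+tK$ in case 1 and $G+tK1_{(0,\infty)}$ in case 2. For small $t$ this is nonnegative and vanishes at the knots. So $g_t$ is the projection of $f_t$.

Now $f_t'(0)=6t>0$, so $m_t>0$. But $g_t$ has no mode in $(0,\infty)$. Lemma 2.1A, applied to $f_t$ at $m_t$, gives the result. ∎

### 4.3. Reduction to a four-parameter family

For $a\le b$ and $s,t>0$, consider the *trapezoidal* log-density
$$x\mapsto-\log W-\frac{(a-x)_+}{s}-\frac{(x-b)_+}{t},\qquad W=b-a+s+t.$$
For $a,b$ inside the range of the data, let $\ell_n(a,b)$ be its $\mathbb P_n$-mean, maximized over $s$ and $t$. The maximum occurs at $s^2=B_n(a)W$ and $t^2=A_n(b)W$. Put
$$R=\sqrt{A_n(b)}+\sqrt{B_n(a)},\qquad y=\frac{b-a}{R^2},\qquad \omega=\frac{1+\sqrt{1+4y}}2.$$
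Then $\sqrt W=R\omega$, and
$$\ell_n(a,b)=-2\log(R\omega)-1/\omega=-2\log R-1-y+y^2+O(y^3).\tag{4.1}$$

We consider two settings.

- **Case I.** The hypotheses of Theorem 1.3C hold.
- **Case II.** The density $f$ is positive and continuous, and $f(x)\sim c|x|^{-1-\nu}$ with $0<\nu\le1$. Symmetry is not assumed.

**Proposition 4.2.** *There are random points $a_n\le b_n$ and $a_n^0\le0\le b_n^0$, which are $o_p(1)$ in Case I and $O_p(1)$ in Case II, such that*
$$\mathbb P_n\hat\varphi_n=\ell_n(a_n,b_n)+o_p(1/n),\qquad\mathbb P_n\hat\varphi_n^0=\ell_n(a_n^0,b_n^0)+o_p(1/n).$$

The proof is in Appendix A.2. Every trapezoid is a competitor for $\hat\varphi_n$, and those with $a\le0\le b$ are competitors for $\hat\varphi_n^0$. Consequently
$$\log\lambda_n=n\Big\{\sup_{a\le b}\ell_n(a,b)-\sup_{a\le0\le b}\ell_n(a,b)\Big\}+o_p(1),\tag{4.2}$$
where $a$ and $b$ may be restricted to any interval containing the four random points. We shall write
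$$R_n=\sqrt{A_n(0)}+\sqrt{B_n(0)},\qquad\pi_n=\sqrt{A_n(0)}/R_n,\qquad T_n=S_n(0)-\pi_n.$$
Since $A_n(0)-B_n(0)$ is the sample mean $\bar X_n$,
$$\pi_n-\tfrac12=\bar X_n/(2R_n^2).\tag{4.3}$$

### 4.4. Proof of Theorem 1.3

*Part A.* By Lemma 3.2A, joining $g_-$ and $g_+$ gives a log-concave density equal to $f$ near $0$. It satisfies the characterization (2.1), so (1.2) holds and Theorem 1.1 applies.

*Part B.* Suppose $0$ were a mode of $f^*$. Then $G(0)=G'(0)=0$, so $f^*$ matches the mass and mean of $f$ on each half-line. By the characterization (2.1), its two restrictions are $g_-$ and $g_+$. Continuity of $f^*$ at $0$ and Lemma 3.2 then give $\max(1,r_-)=\max(1,r_+)$, contrary to the hypothesis. Lemma 2.1A now applies.

*Part C.* Put $h=f(0)/r$, so that $A(0)=p^2/h$ and $B(0)=q^2/h$. Then $R_n^{-2}\to h$, $\pi_n\to p$ and $T_n\to0$ almost surely. Choose $\epsilon_n\to0$ so slowly that $T_n$ and the four points of Proposition 4.2 are $o_p(\epsilon_n)$.

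The elementary oscillation bound (A.7) below gives, uniformly for $|a|,|b|\le\epsilon_n$,
$$A_n(b)=A_n(0)-S_n(0)b+\{f(0)/2+o_p(1)\}b^2+o_p(1/n),$$
$$B_n(a)=B_n(0)+\mathbb F_n(0)a+\{f(0)/2+o_p(1)\}a^2+o_p(1/n).$$
Substitute these in (4.1). The linear term in $\ell_n(a,b)-\ell_n(0,0)$ is exactly
$$T_nR_n^{-2}\{b/\pi_n+a/(1-\pi_n)\}.$$
The coefficients of the second-order expansion of $R/R_n$ converge to those of
$$1-\frac h2(b-a)+\frac{h^2(2r-1)}8\Big(\frac{b^2}p+\frac{a^2}q\Big).$$
The quadratic contributions of $-y$ and $y^2$ cancel in the limit. So the limiting quadratic term of $\ell_n$ is
$$\frac{h^2}4\Big\{(b-a)^2-(2r-1)\Big(\frac{b^2}p+\frac{a^2}q\Big)\Big\}.$$
Put $\tau=qb+pa$. Using $qb^2+pa^2-pq(b-a)^2=\tau^2$, we obtain
$$\ell_n(a,b)-\ell_n(0,0)=\frac1{pq}\Big[hT_n\tau-\frac{h^2}4\big\{\tau^2+2(r-1)(qb^2+pa^2)\big\}\Big]+o_p(a^2+b^2+T_n^2+n^{-1}).$$
The quadratic form is negative definite. The remainder therefore changes each supremum in (4.2) by $o_p(T_n^2+n^{-1})$.

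For fixed $\tau$, the minimum of $qb^2+pa^2$ is $\tau^2$, attained at $a=b$. Under $a\le0\le b$, the minimum is $\tau^2/q$ if $\tau\ge0$ and $\tau^2/p$ if $\tau\le0$. Maximizing over $\tau$ gives
$$2\log\lambda_n=\frac{4(r-1)n}{2r-1}\left\{\frac{(T_n)_+^2}{q(2r-2+q)}+\frac{(T_n)_-^2}{p(2r-2+p)}\right\}+o_p(1+nT_n^2).\tag{4.4}$$

Next, $\operatorname{logit}\pi_n=\frac12\log\{A_n(0)/B_n(0)\}$, and the same identity holds for $p$, $A(0)$ and $B(0)$. Two applications of the mean value theorem give
$$T_n=S_n(0)-p-\{pq/2+o_p(1)\}\,\mathbb P_nY.$$
Here $EY=0$ and $E(Y1_{\{X>0\}})=1$. If $EX^2<\infty$, it follows that $\sqrt nT_n$ is asymptotically normal with mean zero and variance $(pq/2)^2EY^2$. Then (4.4) yields (1.3).

If $EX^2=\infty$, let $Y'$ be an independent copy of $Y$. The concentration inequality of Esseen (1968) gives, for each $M>0$,
$$P(\sqrt n\,|\mathbb P_nY|\le M)\le CM\big[E\min\{(Y-Y')^2,M^2n\}\big]^{-1/2}\to0.$$
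Thus $nT_n^2\to_p\infty$, and (4.4) finishes the proof. ∎

### 4.5. Proof of Theorem 1.4

In Case II put $\sigma_n=\log n$ if $\nu=1$, and $\sigma_n=n^{1/\nu-1}$ if $\nu<1$. The stable limit theorem gives
$$A_n(0)\asymp_p B_n(0)\asymp_p\sigma_n.$$
So $\pi_n$ stays away from $0$ and $1$ in probability, and $\theta_n=S^{-1}(\pi_n)$ is $O_p(1)$.

Put $V_n(x)=\int_0^x(S-\pi_n)$. Expand (4.1) to first order, using $\|\mathbb F_n-F\|_\infty=O_p(n^{-1/2})$. Uniformly on compact sets,
$$R_n^2\{\ell_n(a,b)-\ell_n(0,0)\}=\frac{V_n(b)}{\pi_n}+\frac{V_n(a)}{1-\pi_n}+O_p\Big(\frac{a^2+b^2}{\sigma_n}+n^{-1/2}\Big).\tag{4.5}$$
By (4.2), $\log\lambda_n=O_p(n/\sigma_n)+o_p(1)$, which tends to zero if $\nu<1/2$. Case II is invariant under translation, so this holds for every hypothesized mode.

Now let $\nu\ge1/2$ and use symmetry. The stable limit theorem gives $|\bar X_n|\asymp_p n^{1/\nu-1}$. By (4.3), $|\theta_n|\asymp_p1/\log n$ if $\nu=1$, and $|\theta_n|\asymp_p1$ otherwise.

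On compact sets $V_n''=-f$ lies between two negative constants. Also $V_n(0)=0$ and $V_n'(\theta_n)=0$. Hence $V_n(\theta_n)\asymp_p\theta_n^2$, and the remainder in (4.5) changes each supremum by $o_p(\theta_n^2)$.

The main term of (4.5) is maximized at $a=b=\theta_n$. Under the constraint it is maximized at $a=\min(\theta_n,0)$, $b=\max(\theta_n,0)$. The two maxima differ by $V_n(\theta_n)/\pi_n$ or $V_n(\theta_n)/(1-\pi_n)$. Thus $\log\lambda_n\asymp_p n\theta_n^2/\sigma_n$, which gives the stated orders. ∎

## 5. Examples: Student, stable and $s$-concave densities

### 5.1. Proof of Corollary 1.5

Both families are positive, symmetric and unimodal, and satisfy Assumption 1. Apart from the Gaussian, their tails are asymptotic to $c|x|^{-1-\nu}$. Theorem 1.4 therefore covers $\nu\le1$. Let $\nu>1$.

For Student's density, $-\varphi'(x)=(\nu+1)x/(\nu+x^2)$, so Assumption 2 holds. Since $E|X|=2\nu f(0)/(\nu-1)$,
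$$r_\pm=\frac2\pi\,\frac{\Gamma((\nu+1)/2)\,\Gamma((\nu-1)/2)}{\Gamma(\nu/2)^2}.$$
This equals $1$ at $\nu=2$. It is strictly decreasing in $\nu$ because the digamma function is strictly concave.

For the stable law with characteristic function $e^{-|t|^\nu}$, we have $f(0)=\Gamma(1+1/\nu)/\pi$ and $E|X|=2\Gamma(1-1/\nu)/\pi$. Hence
$$r_\pm=\frac4{\pi\nu\sin(\pi/\nu)},$$
which decreases strictly from $\infty$ to $2/\pi$ on $(1,2]$.

To check Assumption 2 for stable laws we use the factorization $f=g*g_0$ of Kwaśnicki (2020); see also Kwaśnicki and Simon (2022, Proposition 1.8 and Corollary 1.9). Here $g$ is a mixture of a point mass at $0$ and exponential laws on the two half-lines. The factor $g_0$ is a Pólya frequency function, so convolution with it does not increase the number of sign changes of a bounded function.

Approximate $g$ weakly by finite mixtures $g_j$ of such exponential densities. By adding a component with small weight and large rate, we may make $g_j$ continuous at $0$. It is increasing on the negative half-line and log-convex on the positive half-line. So, for $t>0$, the function $g_j'+tg_j$ has at most two sign changes.

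Convolving with $g_0$ and passing to the limit against test functions shows that $f'+tf$ has at most two sign changes. If $-f'/f$ were not quasi-concave on $[0,\infty)$, some $t>0$ would give three, since $f'(0)=0$. Thus Assumption 2 holds.

Theorem 1.3A now gives the first row of the table. For $1<\nu<\nu_c$, (4.3) gives $|T_n|\asymp_p n^{1/\nu-1}$, and (4.4) gives the second row. ∎

### 5.2. Verification of Example 1.6

The function $f^{-1/\gamma}$ is $C^1$, convex on the Gaussian piece, and affine on the remaining piece. Hence it is convex. Assumptions 1 and 2 hold, and $r_-=2/\pi$.

As $L\to\infty$, the ratio $f(x)/f(0)$ decreases to $(1+x)^{-\gamma}$ for $x>0$. Therefore $r_+\to(\gamma-1)/(\gamma-2)>1$, and Theorem 1.3B applies for large $L$. ∎

### 5.3. Proof of Proposition 1.7

Write $f_\nu(x)=\pi^{-1}\int_0^\infty e^{-t^\nu}\cos(tx)\,dt$ and $j(t)=t^2e^{-t^2}\log t$. Taylor expansion in $\nu$ gives, uniformly in $x$,
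$$f_{2-\epsilon}(x)=f_2(x)+\frac\epsilon\pi\int_0^\infty j(t)\cos(tx)\,dt+O(\epsilon^2).$$
After three integrations by parts, the integral equals $x^{-3}\int_0^\infty j'''(t)\sin(tx)\,dt$. The function $j'''(t)-2e^{-t^2}/t$ is integrable, so this is asymptotic to $\pi x^{-3}$ as $x\to\infty$.

Put $L=2\sqrt{\log(1/\epsilon)}$, so that $f_2(Ly)=\epsilon^{y^2}/(2\sqrt\pi)$. As $\epsilon\downarrow0$, the quantity $L^3f_{2-\epsilon}(Ly)/\epsilon$ tends to $\infty$ for $0<y\le1$ and to $y^{-3}$ for $y>1$. For $s<0$, therefore,
$$\{L^3f_{2-\epsilon}(Ly)/\epsilon\}^s\to y^{-3s}1_{\{y>1\}},\qquad y>0.$$
The limit is finite and discontinuous at $1$, so it is not convex. Thus $f_{2-\epsilon}^s$ cannot be convex along any sequence $\epsilon\downarrow0$. ∎

## 6. Further problems

**Critical densities.** Theorem 1.3 omits the case $\max(r_+,r_-)=1$. This includes Student's $t_2$ and the stable law of index $\nu_*$. For these two laws the projection is Laplace, so (1.2) fails and Theorem 1.2B applies. We do not determine the limit of the statistic at the unperturbed laws. Proposition 4.2 is unavailable there, because its proof needs $f^*(0)<f(0)$. At $\nu=1/2$ we have given only the order of the statistic.

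**Uniformity.** All our results are for a fixed density. It would be useful to know the width, as a function of $n$, of the transition around $\max(r_+,r_-)=1$.

## Appendix A: Proofs

### A.1. Proof of Proposition 4.1

Shrink $U$ to an interval on which both densities equal their projections and $f''\le-c$. Let $V$ be a compact interval with $0\in\operatorname{int}V$ and $V\subset\operatorname{int}U$.

There are four estimators, two from each sample. By Lemma 2.1B, each converges to $\varphi$ locally uniformly in $\operatorname{int}U$. Thus they are eventually bounded and Lipschitz on $V$, with fixed constants. By strict concavity of $\varphi$, each eventually has a knot in any given open subinterval of $V$. By (F2) and $|G_u'|\le1$, their slacks are then bounded on $V$. All inequalities below hold with probability tending to one.

**Step 1: the knots are close together.** Put $\delta_n=n^{-1/7}$, and fix a compact set $J\subset\operatorname{int}V\setminus\{0\}$. We claim that every interval of length $\delta_n$ in $J$ contains a knot of each estimator $u$. The argument is a crude form of the one in Groeneboom, Jongbloed and Wellner (2001).

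Let $a<b$ be consecutive knots around a point of $J$. They are nonzero and lie in $V$. Put $l=b-a$ and
$$\Delta(x)=\{\min(x-a,b-x)-l/4\}1_{(a,b)}(x).$$
Integration by parts and (F2) give
$$\int\Delta\,d(\mathbb F_n-F_u)=\frac l4\{G_u'(a+)-G_u'(b-)\}-2G_u\Big(\frac{a+b}2\Big)\le\frac l{2n}.$$
The function $\Delta$ is orthogonal to affine functions. Its second primitive, taken from $a$, is nonpositive and has integral $-l^4/192$. Since $(f-e^u)''\le-c$ on $(a,b)$, we get $\int\Delta(f-e^u)\ge cl^4$.

Finally, $|\int\Delta\,d(\mathbb F_n-F)|\le Cl\|\mathbb F_n-F\|_\infty$. Hence $l^3\le C(n^{-1}+\|\mathbb F_n-F\|_\infty)=O_p(n^{-1/2})$, simultaneously for all such pairs of knots. The same holds for the second sample, and the claim follows.

**Step 2: a monotone quantity.** For any two of the four estimators $u,v$, put
$$w=u-v,\qquad D=G_v-G_u,\qquad\mathcal E=D'w-Dw'.$$
The empirical measures cancel on $U$, so $D''=e^u-e^v$ on $V\setminus\{0\}$. There $G_u\,d\mu_u=G_v\,d\mu_v=0$, and hence
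$$d\mathcal E=(e^u-e^v)w\,dx+G_u\,d\mu_v+G_v\,d\mu_u.\tag{A.1}$$
Each term is nonnegative. If $u$ and $v$ come from the same sample, (A.1) holds on the whole range of that sample, away from $0$.

If both estimators are unconstrained, (A.1) also holds across $0$. If both are constrained, $D'w$ is continuous at $0$, and (F3) gives
$$(Dw')(0\pm)=(G_vu'+G_uv')(0\pm).$$
This is nonpositive at $0+$ and nonnegative at $0-$, so $\mathcal E$ has a nonnegative jump. Thus, for two estimators of the same type,
$$d\mathcal E\ge cw^2\,dx\quad\text{on all of }V.\tag{A.2}$$

Identity (A.1) localizes the device of adding two optimality inequalities, used in Appendix A.2 of Doss and Wellner (2019a). We now iterate it, as one iterates a Caccioppoli inequality in elliptic regularity theory.

**Step 3: rapid decay away from $0$.** We claim that for every compact $J_0\subset\operatorname{int}V\setminus\{0\}$, every pair $u,v$, and every $N$,
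$$\|w\|_{L^2(J_0)}=O_p(n^{-N}).\tag{A.3}$$
Choose compact sets $J_0\subset J_1\subset J_2\subset\operatorname{int}V\setminus\{0\}$, each in the interior of the next.

We have $D\ge0$ at knots of $u$ and $D\le0$ at knots of $v$. By Step 1, $D$ has a zero in every interval of length $\delta_n$ in $J_2$. For $x\in J_1$, Rolle's theorem then gives zeros of both $D$ and $D'$ within distance $2\delta_n$ of $x$. Since $|D''|\le C|w|$,
$$|D(x)|+|D'(x)|\le C\int_{x-2\delta_n}^{x+2\delta_n}|w|.$$
Therefore $\|D\|_{L^2(J_1)}+\|D'\|_{L^2(J_1)}\le C\delta_n\|w\|_{L^2(J_2)}$.

Let $\zeta\ge0$ be smooth, supported in $J_1$, and equal to $1$ on $J_0$. By (A.1) and two integrations by parts,
$$c\|w\|_{L^2(J_0)}^2\le\int\zeta\,d\mathcal E=-\int(2\zeta'D'+\zeta''D)w\le C\delta_n\|w\|_{L^2(J_2)}^2.\tag{A.4}$$
Repeat this along a sufficiently long finite chain of compact sets. Since $w$ is bounded on $V$, (A.3) follows.

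**Step 4: the local terms.** Let $0\le\chi\le1$ be smooth and equal to $1$ near $0$, with support an interval inside $\operatorname{int}V$. Let $J_0$ be the closure of $\{0<\chi<1\}$. Define
$$\Lambda_n(u)=\mathbb P_n(\chi u)-\int\chi e^u.$$
This functional is the same for the two samples.

Let $u,v$ be the estimators of one type from the two samples. By (A.2) and the integration by parts in (A.4),
$$c\int\chi w^2\le-\int(2\chi'D'+\chi''D)w\le C\|w\|_{L^2(J_0)}.$$
Together with (A.3), this shows that the $L^2$ norm of $w$ on the support of $\chi$ is $O_p(n^{-N})$ for every $N$. As $w$ is bounded and Lipschitz there, $\|w\|_\infty\le C\|w\|_2^{2/3}$ on that support. Hence
$$\Lambda_n(u)-\Lambda_n(v)=O_p(n^{-N})\quad\text{for every }N.\tag{A.5}$$

**Step 5: the global remainder.** Now let $u=\hat\varphi_n$ and $v=\hat\varphi_n^0$ come from the same sample. Since $e^u$ and $e^v$ are densities,
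$$n^{-1}\log\lambda_n-\{\Lambda_n(u)-\Lambda_n(v)\}=\int(1-\chi)w\,d(\mathbb F_n-F_u)+\int(1-\chi)(we^u-e^u+e^v).$$
By (2.2) and an integration by parts, the right side equals
$$\int(1-\chi)\big\{G_u\,d\mu_v+(we^u-e^u+e^v)\,dx\big\}+\int(2\chi'G_u'+\chi''G_u)w.\tag{A.6}$$
The second integral is at most $C\|w\|_{L^2(J_0)}$ in absolute value.

Convexity gives $0\le we^u-e^u+e^v\le(e^u-e^v)w$. By (A.1), the first integral in (A.6) lies between $0$ and $\int(1-\chi)\,d\mathcal E$, taken over $(X_{(1)},X_{(n)})$. Both $D$ and $D'$ vanish at the ends of this interval, and hence so does $\mathcal E$. Thus
$$\int(1-\chi)\,d\mathcal E=\int(2\chi'D'+\chi''D)w\le C\|w\|_{L^2(J_0)}.$$
By (A.3), the expression (A.6) is $O_p(n^{-N})$ for every $N$. Apply this to both samples and subtract, using (A.5). ∎

### A.2. Proof of Proposition 4.2

Let $u$ be either estimator, and fix $\eta>0$. We first find an interval $I=[-\kappa,\kappa]$ such that, for large $n$, the following hold with probability at least $1-\eta$.

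- **(a)** All knots of $u$ lie in $I$. Its first linear piece is strictly increasing, its last is strictly decreasing, and its slopes are bounded by $C$.
- **(b)** We have $e^u\le f-c$ on $I$.
- **(c)** Extending $u$ linearly beyond the data adds $o(1/n)$ to $\int e^u$.

In Case I we show that $\kappa$ may be arbitrarily small. We give the arguments for the right tail only, since the left tail is treated in the same way. We use the standard linear bounds for empirical distribution functions: the suprema of $S_n/S$ and $S/S_n$ over $x<X_{(n)}$ are $O_p(1)$ (Shorack and Wellner, 1986, Chapter 10).

**Step 1: Case I.** The two exponentials of Lemma 3.2B join to form $f^*$. Thus $f^*(0)=f(0)/r<f(0)$, and $G>0$ away from $0$. Lemma 2.1B gives (b) for all small $\kappa$.

Choose $\beta'<\beta''<\beta$, with $\beta',\beta$ as in Lemma 3.2B. Convergence and concavity give $e^{u(x)}\le Ce^{-\beta''x}$ for all $x\ge0$, eventually. At a positive knot $x$, (F2) and the linear bounds yield
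$$ce^{-\beta'x}\le S_n(x)\le1-F_u(x)\le Ce^{-\beta''x}.$$
So the knots lie in a fixed compact set. On that set $G_u\to G$ uniformly, by the exponential envelope. Since $G>0$ away from $0$, the knots eventually lie in $I$. The rest of (a) follows from $u\to\psi$.

The added mass in (c) is at most
$$Ce^{-\beta''X_{(n)}}\le CS(X_{(n)})^{\beta''/\beta'}=O_p(n^{-\beta''/\beta'}).$$

**Step 2: Case II.** Let $\sigma=\mathbb P_n|X|$, so that $\sigma\asymp_p\sigma_n\to\infty$. Let $M=\max e^u$, and let $x_0$ be any maximizer. If $t=\log M-u(x)$, concavity gives
$$1\ge M|x-x_0|\,\frac{1-e^{-t}}t\ge\frac{M|x-x_0|}{1+t}.$$
Thus $u(x)\le\log M+1-M|x-x_0|$.

The Laplace density with center $0$ and scale $\sigma$ is admissible in both problems. Consequently
$$-\log(2\sigma)-1\le\mathbb P_nu\le\log M+1-M\,\mathbb P_n|X-x_0|.$$
The sample median is $O_p(1)$, so $\mathbb P_n|X-x_0|\ge\sigma/2$ with probability tending to one. It follows that
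$$c\le M\sigma\le C,\qquad|x_0|\le C\sigma,\qquad\mathbb P_n(\log M-u)\le C.$$
The first bound gives (b) for any fixed $\kappa$.

Since $X_{(n)}\asymp_p n^{1/\nu}$, we have $M(X_{(n)}-x_0)\ge cn/\log n$ with high probability. The last slope is then at most $-M/2$, and the added mass is at most $2e^{1-M(X_{(n)}-x_0)}$. This gives (c).

It remains to locate the knots. The hazard rate of $e^u$ is nondecreasing, and so is at least $M$ to the right of $x_0$. At a knot $x\ge1$, (F2) therefore gives
$$A_n(x)=\int_x^\infty(1-F_u)\le(|x_0|+1/M)\{1-F_u(x)\}\le C\sigma S_n(x).$$
In the last step we used $1-F_u(x)\le S_n(x)+1/n\le2S_n(x)$. By the linear bounds, with high probability every such knot satisfies
$$H(x):=x^\nu\int_x^{X_{(n)}}t^{-\nu}\,dt\le C\sigma_n.$$

The ratio $X_{(n-1)}/X_{(n)}$ converges to a continuous law on $(0,1)$. So, with high probability, every knot is at most $(1-c)X_{(n)}$. The function $H$ is concave. For large $n$ its minimum over $[\kappa,(1-c)X_{(n)}]$ is thus at least $c\min(\kappa^\nu\sigma_n,n^{1/\nu})$, with $c$ independent of $\kappa$. Taking $\kappa$ large excludes knots beyond $\kappa$.

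Finally, if the last slope is $-b$, then $b\,A_n(\kappa)\le\mathbb P_n(\log M-u)\le C$. Since $A_n(\kappa)\to\infty$, this completes (a).

**Step 3: replacement by a trapezoid.** Now put $\delta_n=n^{-3/4}$. Apply Chernoff's bound and a union bound to a partition of $I$ into cells of length about $n^{-7/8}$. This gives
$$\sup\big\{|\mathbb P_n(J)-P(J)|/|J|:\ J\subset I\text{ an interval},\ |J|\ge\delta_n\big\}\to_p0.\tag{A.7}$$
By (b), $\mathbb F_n-F_u$ then increases by at least $c\delta_n>1/n$ across every such interval. By (F2), all nonzero knots lie in one interval of length $\delta_n$.

Let $L_-$ and $L_+$ be the affine extensions of the first and last pieces of $u$, and put
$$v=\min(L_-,\max u,L_+).$$
Up to normalization, $v$ is a trapezoid with top $[a,b]\subset I$, and $v\ge u$. If $u=\hat\varphi_n^0$, then $a\le0\le b$.

We claim that $v=u$ on the range of the data, outside an interval of length $4\delta_n$. This is clear if $u=\hat\varphi_n$, or if all knots lie in $[-2\delta_n,2\delta_n]$. Otherwise $u=\hat\varphi_n^0$, and after reflection its smallest nonzero knot is some $x_1>\delta_n$.

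Suppose that $u'(0+)<0$. Then (F3) gives $G_u(0+)=0$, and hence $(\mathbb F_n-F_u)(0)\ge0$. It follows that $(\mathbb F_n-F_u)(x_1)>1/n$, contradicting (F2). So $u$ is constant on $[0,x_1]$, and $v=u$ outside $[x_1,x_1+\delta_n]$. This proves the claim.

On the exceptional interval $v-u\le C\delta_n$. Together with (c), this gives
$$\int e^v\le1+C\delta_n^2+o(1/n)=1+o(1/n).$$
Consequently
$$\mathbb P_nu\ge\ell_n(a,b)\ge\mathbb P_nv-\log\int e^v\ge\mathbb P_nu-o(1/n).$$
Since $\eta$ was arbitrary, and $\kappa$ was arbitrarily small in Case I, the proposition follows. ∎
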